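# Sparse Regression with Gross Errors and an Arbitrary Design: an Average Case Guarantee in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider prediction in sparse linear regression when a constant fraction of the responses are gross errors and the design is arbitrary, apart from the scaling of its columns. The support is a uniformly random set of size $s$, and the coefficients on it are arbitrary within a known bound. The errors are i.i.d., with an unknown law that gives a fixed majority of its mass to $[-\sigma,\sigma]$. We construct a polynomial-time estimator of the fitted values. With probability $1-\gamma$, its mean squared error, truncated at $\sigma^2$ in each row, is at most $\sigma^2s^2/(\gamma n)$ up to logarithmic factors and a common shift. The shift vanishes for symmetric errors, and it contributes $O(\epsilon^2\sigma^2)$ under $\epsilon$-contamination of a symmetric law. No coherence, spectral, restricted eigenvalue, leverage or spreadness condition is needed.

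*Keywords:* robustness, sparse regression, random support, correlated design, matching pursuit

## 1. Introduction

Suppose that we observe
$$Y=X\beta_*+\zeta ,$$
where $X\in\mathbb R^{n\times p}$ is a fixed design whose columns have length at most $\sqrt n$, the vector $\beta_*$ has at most $s$ non-zero entries, and $\zeta$ combines ordinary noise with outliers. We wish to predict $f:=X\beta_*$. The usual tool is the robust Lasso, that is, the $\ell_1$-penalized Huber estimator
$$\hat\beta_L\in\arg\min_\beta\ \sum_{i=1}^n H\big(Y_i-(X\beta)_i\big)+\lambda_L\|\beta\|_1 .\tag{1}$$
This estimator and its relatives are well understood for Gaussian-like designs [4, 10, 13]. When the outliers are oblivious to the data, a restricted eigenvalue condition combined with a spreadness condition is enough [6]. Such hypotheses are hard to check, and they fail for strongly correlated features.

Minsker and Shen [11], following Candès and Plan [1], replace them by checkable conditions and settle for most supports. They require coherence $O(1/\log p)$, a bound on the entries of $X$, a bound on its spectral norm, and random signs. Their sharpest result also needs the coefficients and the outliers to be large, and they ask whether restrictions on the magnitudes can be removed.

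Two other lines of work drop the conditions on the design, each for one half of the problem.

- *Sparsity without outliers.* For worst-case signals there are computational obstacles [14]. Chandrasekaran, Meka and Stavropoulos [2] showed that every design is tractable on most supports. With sub-Gaussian noise and $\|f\|^2\le n$, their prediction error is of order $\sigma s^2/\sqrt n$, up to logarithms and a power of the failure probability.
- *Outliers without sparsity.* Chen, Koehler, Moitra and Yau [3] allow any bounded design and adversarial values at random positions. Their bound is polynomial in the size of the signal. Diakonikolas, Park and Tzamos [5] treat the noiseless case in low dimension.

Applying [2] to the augmented matrix $[X\mid\sqrt nI]$ does not join the two halves, since the sparsity of the augmented problem is of order $n$. Our **main goal** is *to show that a constant fraction of i.i.d. outliers can be tolerated in polynomial time for every design, on most supports, with only a logarithmic dependence on the size of the signal.* To our knowledge, no earlier guarantee for sparse regression combines these features. The price is a rate that is quadratic in $s$, and an estimator other than (1).

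### 1.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $X_j$ is the $j$-th column of $X$. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $\Pi_V$ for the orthogonal projection onto $V$. Scalar functions act on vectors entrywise. Running time is counted in operations on real numbers, with spectral decompositions, elementary functions and uniform random draws as primitives.

## 2. Main results

We first fix the loss and the two assumptions. Neither assumption involves $X$.

**Definition 2.1.** The **truncated risk** of an error vector $z\in\mathbb R^n$ is $\mathcal R_\sigma(z)=\frac1n\sum_i\min(z_i^2,\sigma^2)$.

Some truncation is unavoidable. If $X=\sqrt nI$, a single outlier can cancel a coefficient of any size and leave no trace.

**Assumption 2.1.** The set $S$ is uniform among the subsets of $[p]$ of size $s$. The vector $\beta_*$ is an arbitrary function of $S$ that vanishes outside $S$ and satisfies $\|\beta_*\|_\infty\le B$.

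**Assumption 2.2.** The errors $\zeta_i$ are i.i.d. and independent of $S$. For some $\alpha\in(0,1]$ and $\sigma\in(0,B]$, we have $\mathbb P(|\zeta_1|\le\sigma)\ge(1+\alpha)/2$.

Thus signs and magnitudes may be chosen after the support is drawn. The error law is unknown, and it needs no moments and no symmetry. Any fixed fraction of outliers below one half is allowed.

The estimator $\hat f$ is randomized and is defined in Section D. Its inputs are $X,Y,s,B,\sigma,\alpha$ and a failure probability $\gamma\in(0,1)$. Throughout,
$$\ell=\Big\lceil\log_2\frac{npB}{\sigma\gamma}\Big\rceil+\ell_0(\alpha),$$
where $\ell_0(\alpha)$ is a large integer, and $C$ is an absolute constant. The running time is polynomial in $n$, $p$ and $\ell$. Probabilities refer to $S$, $\zeta$ and the estimator's own randomness.

### 2.1. Noiseless model

When most responses are exact, $\sigma$ is a precision parameter that we are free to choose.

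**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, with $\mathbb P(\zeta_1=0)\ge(1+\alpha)/2$. For every design $X$, with probability at least $1-\gamma$, all but $s^2\ell^C/\gamma$ rows satisfy $|\hat f_i-f_i|\le 8\sigma/\alpha$.*

The estimator (1) has no such property, whatever its tuning. Take $p=s=1$, $X=(1,\frac1n,\dots,\frac1n)^\top$ and $\beta_*=B$. Let $\zeta_i$ equal $-B$ with probability $\epsilon$, and $0$ otherwise. If the first row is corrupted, then $Y_1=0$ and $Y_i\le B/n$ for $i\ge2$. For $\beta>B/2$, the derivative of the objective is then at least $H'(\beta)-\frac{n-1}nH'(\frac B{2n})>0$. So with probability at least $\epsilon$, *every* fitted value is off by at least $B/(2n)$. A general lower bound for convex losses is proved in [3].

### 2.2. The general model

An asymmetric error law can absorb a constant shift of $f$. We therefore assign to the law the center
$$\mu=\omega_*^{-1}\arg\mathbb E e^{\mathrm i\omega_*\zeta_1},\qquad \omega_*=\frac{\alpha}{4\sigma}.$$
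By Assumption 2.2,
$$\operatorname{Re}\mathbb Ee^{\mathrm iu\zeta_1}\ge\alpha-u^2\sigma^2/2\ge\alpha/2\quad\text{whenever }|u|\sigma\le\sqrt\alpha.\tag{2}$$
Hence $|\mu|\le2\pi\sigma/\alpha$, and $\mu=0$ for symmetric errors.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. For every design $X$, with probability at least $1-\gamma$,*
$$\mathcal R_\sigma(\hat f-f-\mu\mathbf 1)\le\sigma^2\,\frac{s^2\ell^C}{\gamma n}.$$

**Corollary 2.3.** *Suppose in addition that the error law is $(1-\epsilon)P_0+\epsilon P_1$, with $P_0$ symmetric and $P_1$ arbitrary. With probability at least $1-\gamma$,*
$$\mathcal R_\sigma(\hat f-f)\le2\sigma^2\Big(\frac{s^2\ell^C}{\gamma n}+\frac{64\,\epsilon^2}{\alpha^4}\Big),$$
*and the second term can be dropped if $P_1$ is symmetric. Moreover, for $\sigma'\ge\sigma$, let $\tilde f_i$ be the point of $[Y_i-\sigma',Y_i+\sigma']$ nearest to $\hat f_i$. Then*
$$\frac1n\sum_{i:\,|\zeta_i|\le\sigma'}(\tilde f_i-f_i)^2\le4(\sigma'/\sigma)^2\,\mathcal R_\sigma(\hat f-f).$$

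So no truncation is needed on the uncorrupted rows. The term $\epsilon^2\sigma^2$ is already necessary when every column equals $\mathbf 1$, which is Huber's location problem [8]. For Gaussian noise without outliers, the corollary bounds the ordinary prediction risk at the rate $1/n$, compared with $1/\sqrt n$ in [2].

**Remark 2.4.** The estimator halves the scale of the residual in each of $\ell$ rounds. The difficulty is that the first round seems to use up the randomness of $S$. We avoid this by keeping the residual equal to a sum of $s$ *profiles*, one for each active column, plus a controlled term. The possible profiles of a column form a list that is computed without looking at $Y$. Every operation is made to respect this sum, including a bounded nonlinear score and the removal of rows of high leverage.

Several ingredients have precedents. Setting aside about $s^2/\gamma$ common directions by a potential argument is close in spirit to [2]. We also use matching pursuit [9], deconvolution with an estimated error law [12], and iterative refinement on fresh batches as in [7].

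**Remark 2.5.** The results have limits. The rate exceeds the usual benchmark $s\log(p)/n$ by a factor of $s$ and a large power of $\ell$, and we claim neither optimality nor practicality. The output is a vector of fitted values, not a sparse coefficient vector. Outlier values that depend on the row or on the signal, as permitted in [3], are not covered. We leave open whether they can be allowed, and whether $s^2$ can be replaced by $s$ under contamination.

# Supplementary Material

## A. Conventions and random supports

We use the parameters
$$\delta=\ell^{-9},\quad\varsigma=\ell^{-12},\quad\delta_1=\ell^{-26},\quad h=\ell^{-54},\quad h_0=\ell^{-60},\quad\eta=\ell^{-180},$$
$$K=\ell^{13},\quad T=\ell^{25},\quad\Lambda=e^{\ell^2},\quad q=\frac sp,\quad m=2s\ell^{56},\quad\lambda=\frac{\gamma}{m\ell^{C_0}},\quad M=\frac m\lambda .$$
Here $C_0$ is a large absolute constant. The exponents written as $O(1)$ are absolute and do not depend on $C_0$. Other implied constants may depend on $\alpha$, and they are absorbed by taking $\ell_0(\alpha)$ large.

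Since $\mathcal R_\sigma\le\sigma^2$, we may assume that $n\ge M\ell^{C_1}$ for a large absolute constant $C_1$. Otherwise Theorem 2.2 is trivial, and we output $\hat f=0$.

An event is **very likely** if it fails with probability at most $e^{-c\ell^2}$ for a constant $c>0$. An intersection of $e^{O(\ell)}$ such events is again very likely. An event is **likely** if it fails with probability at most $m\lambda\ell^{O(1)}$. We choose $C_0$ so that this is at most $\gamma\ell^{-3}$ in every use. Very likely events are likely.

A **family** is a finite set $\mathcal V$, independent of $S$, with $q|\mathcal V|\le m$, in which every element has a label in $[p]$. We write $\int F=q\sum_{v\in\mathcal V}F(v)$. A **selection** consists of one element $v_j$ with label $j$ for each $j\in S$, and we abbreviate $x_{v_j}$ to $x_j$. The only property of $S$ that we use is $\mathbb P(J\subseteq S)\le q^{|J|}$.

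**Lemma A.1.** *Let $x_v\ge0$ and $\int x_v^2\le t^2/m$. Very likely, every selection satisfies $\sum_{j\in S}x_j1\{x_j\le t\}\le t\ell^2$.*

*Proof.* Let $a_j$ be the largest value of $x_v1\{x_v\le t\}$ among the elements with label $j$. By the Cauchy–Schwarz inequality, $q\sum_ja_j\le t$. Hence
$$\mathbb E\prod_{j\in S}e^{a_j/t}\le\prod_{j\in[p]}\big(1+q(e^{a_j/t}-1)\big)\le e^2,$$
and Markov's inequality applies. ∎

**Lemma A.2.** *Let $\lambda_1\le\lambda\ell^{O(1)}$ and $k\le\ell^{O(1)}$.*

*(a) Suppose that matrices $C_v$ satisfy $\|C_v\|_F^2\le k$ and $\int C_vC_v^\top\preceq\lambda_1I$. Likely, for every selection and every $j\in S$, we have $\sum_{j'\ne j}\|C_j^\top C_{j'}\|\le\eta$.*

*(b) Suppose that non-negative vectors $x_v$ satisfy $\|x_v\|^2\le k$ and $\int x_{v,i}^2\le\lambda_1$ for every row $i$. Likely, for every selection and every $i$, the numbers $x_{j,i}$, $j\in S$, with the largest one omitted, sum to at most $\eta$.*

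*Proof.* Put $t=\eta/\ell^2$. For fixed $v$, the integral of $\|C_v^\top C_{v'}\|_F^2$ over $v'$ is at most $\lambda_1k$. Lemma A.1 therefore controls the terms not exceeding $t$. The expected number of pairs with distinct labels in $S$ and $\|C_v^\top C_{v'}\|>t$ is at most $m\lambda_1k/t^2$. This proves (a).

In (b), Lemma A.1 again controls the small terms. The probability that two elements with distinct labels in $S$ exceed $t$ in the same row is at most
$$\sum_i\Big(\int1\{x_{v,i}>t\}\Big)^2\le\frac{\lambda_1}{t^2}\cdot\frac{mk}{t^2}.\qquad∎$$

## B. Additive matching pursuit

A **program** is a sequence of instructions acting on a vector $U$. There are two kinds, each with a unit vector $d$.

- A *projection* replaces $U$ by $U-\langle d,U\rangle d$.
- A *test* $(d,\tau)$ *fires* if $|\langle d,U\rangle|\ge\tau-\delta$. It then subtracts $\tau\operatorname{sign}\langle d,U\rangle\,d$ from $U$.

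**Lemma B.1.** *Let $\mathcal V$ be a family with $(1+\ell^{-2})q|\mathcal V|\le m$, and let vectors $\|r_v^0\|\le1$ be given. In polynomial time one can compute a program and a family $\mathcal V'$. Each $v'\in\mathcal V'$ descends from some $v\in\mathcal V$, has the same label, and carries a vector $r_{v'}$. The following hold.*

*(i) We have $|\mathcal V'|\le(1+\ell^{-2})|\mathcal V|$, $\|r_{v'}\|\le1/(4\ell)$ and $\int r_{v'}r_{v'}^\top\preceq\lambda I$. The projection directions span a space $V$ of dimension at most $M$. The difference $r_v^0-r_{v'}$ is a vector of $V$ plus a sum of terms $\pm\tau d$, $\tau\le1$, over a set $J_{v'}$ of at most $32\ell^4$ tests.*

*(ii) Likely, the following is true for every selection and every $z$ such that $|\langle d,z\rangle|\le\delta/2$ for all test vectors $d$. The program maps $\sum_jr^0_{v_j}+z$ to $\sum_jr_{v_j'}+(I-\Pi_V)z$, where $v_j'$ descends from $v_j$. The tests that fire form the disjoint union of the sets $J_{v_j'}$.*

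*Proof.* Put $\rho=1/(4\ell)$, $t=\delta/(2\ell^2)$ and $G_0=e\lambda/t^2$, so that $2\ell G_0\le1$. Start from $r_v=r_v^0$ and repeat the following.

If $\int r_vr_v^\top$ has an eigenvalue above $\lambda$, append the projection along a corresponding eigenvector and apply it to every $r_v$. Otherwise, stop if all $\|r_v\|\le\rho$. In the remaining case, let $d$ be the direction of some $r_v$ longer than $\rho$. Define
$$x_v=\langle d,r_v\rangle,\qquad G(x)=\int1\{|x_v|\ge x\}.$$
On $[t,\rho]$ we have $1/p\le G\le G_0/e$. Let $\tau\in[t,\rho]$ minimize $x^{-1}\log(G_0/G(x))$, and let $\vartheta$ be the minimum. It is attained because $G$ is a left-continuous step function. Then
$$G(x)\le G_0e^{-\vartheta x}\text{ on }[t,\rho],\qquad G(\tau)=G_0e^{-\vartheta\tau},\qquad1\le\vartheta\tau\le\ell,\qquad\vartheta\le4\ell^2 .\tag{3}$$
In particular $\tau\ge1/(4\ell^2)$. Append the test $(d,\tau)$ and update the family as follows.

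- An element with $|x_v|\ge\tau$ *jumps*: we subtract $\tau\operatorname{sign}(x_v)d$ from $r_v$.
- An element with $\tau-2\delta\le|x_v|<\tau$ is split into two copies, exactly one of which jumps.
- The other elements do not change.

*Proof of (i).* A jump lowers $\|r_v\|^2$ by at least $\tau^2/2\ge\ell^{-4}/32$. So each line of descent has at most $32\ell^4$ jumps. By (3), the mass that is split at a test is at most $(e^{2\vartheta\delta}-1)G(\tau)\le16\ell^{-7}G(\tau)$.

Hence a test lowers $\int\|r_v\|^2$ by at least $\ell^{-4}G(\tau)/64$, while a projection lowers it by at least $\lambda$. There are thus at most $M$ projections, and
$$\sum_{\text{tests}}G(\tau)\le64\ell^4q|\mathcal V|.\tag{4}$$
This bounds the number of tests by $64\ell^4|\mathcal V|$, and the number of splits by $1024\ell^{-3}|\mathcal V|\le\ell^{-2}|\mathcal V|$.

*Proof of (ii).* Fix a test, and call an element *significant* if $|x_v|>t$. By Lemma A.1, very likely the non-significant elements of any selection have $\sum|x_j|\le\delta/2$.

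Call the test *bad* if there are two or more significant elements, with distinct labels in $S$, whose values $|x_v|$ sum to at least $\tau-2\delta$. By (3),
$$F:=\int1\{|x_v|\ge t\}\,e^{\vartheta\min(|x_v|,\tau)}=e^{\vartheta t}G(t)+\int_t^\tau\vartheta e^{\vartheta x}G(x)\,dx\le2\ell G_0 .$$
A union bound over sets of elements shows that the test is bad with probability at most
$$e^{-\vartheta(\tau-2\delta)}\sum_{k\ge2}\frac{F^k}{k!}\le8\ell^2G_0\,G(\tau).$$
By (4), likely no test is bad.

Now follow the program by induction. All current vectors $r_v$ are orthogonal to the earlier projection directions, and hence so is $d$. The perturbation therefore contributes $\langle d,z\rangle$ to the test. There are three cases.

- If no selected element is significant, the test does not fire and no selected element jumps.
- If at least two are significant, then $|\langle d,U\rangle|<\tau-\delta$ and each has $|x_j|<\tau-2\delta$. Again nothing happens.
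- If exactly one, $v_j$, is significant, then $|\langle d,U\rangle-x_j|\le\delta$. If the test fires, then $|x_j|\ge\tau-2\delta$ and the signs agree. If it does not fire, then $|x_j|<\tau$. Either way, a copy of $v_j$ makes the same move as $U$. ∎

## C. Linear measurements from contaminated responses

Let $\psi$ be the odd function that equals $x$ on $[0,1]$, equals $2-x$ on $[1,2]$, and vanishes beyond $2$. Let $\psi_1$ be its convolution with $N(0,\varsigma^2)$. Then
$$\psi_1(x)=\int_0^\infty\hat\psi(k)\sin(kx)\,dk,\qquad\hat\psi(k)=\frac2\pi\,\frac{2\sin k-\sin2k}{k^2}\,e^{-\varsigma^2k^2/2}.$$
Both $\sup|\hat\psi|$ and $\int|\hat\psi|$ are $O(1)$.

A **batch** is a random set that contains each row independently with probability $1/(4\ell)$. Let $R'$ be a set of $n'$ rows with observations $\tilde Y_i$. From a first batch $I_1$, compute
$$\hat\varphi(k)=\frac{4\ell}{n'}\sum_{i\in I_1\cap R'}e^{\mathrm ik\tilde Y_i},\tag{5}$$
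and replace this value by $1$ if its modulus is below $\alpha/4$. Next take a set $R''\subseteq R'\setminus I_1$, a second batch $I_2$, and independent uniform frequencies $k_i\in[0,K]$. For $i\in R''$, put
$$U_i=4\ell K\,1\{i\in I_2\}\,\hat\psi(k_i)\operatorname{Im}\frac{e^{\mathrm ik_i\tilde Y_i}}{\hat\varphi(k_i)}.\tag{6}$$

**Lemma C.1.** *Suppose that $\tilde Y_i=c+g_i+\omega\zeta_i$, where $c$ and $g$ are fixed and $0<\omega\le1/(\sigma\ell^{14})$. Suppose that $n'\ge n/4$ and that $|g_i|>4\delta_1$ for at most $\sqrt n$ rows. Then there are a number $|\bar g|\le4\delta_1$ and a function $\Psi$ such that*
$$\sup|\Psi-\psi|=O(\varsigma),\qquad\Psi(x)=x-\bar g+O(1/n)\ \text{ for }|x|\le1/4,$$
*and the following holds. If $R''$ and a vector $y$ are determined before $I_2$, the frequencies and the errors outside $I_1$ are revealed, then very likely $|\langle y,U-\Psi(g)\rangle|=O(\ell^{15})\|y\|$.*

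*Proof.* Let $G=g_i1\{|g_i|\le4\delta_1\}$ for a uniform row $i\in R'$. Put $\bar g=\mathbb EG$, $\chi(k)=\mathbb Ee^{\mathrm ikG}$ and $\varphi(k)=\mathbb Ee^{\mathrm ik(c+\omega\zeta_1)}$. On $[0,K]$ we have $|1-\chi|\le\varsigma$, and $|\varphi|\ge\alpha/2$ by (2). Define
$$\Psi(x)=\int_0^K\hat\psi(k)\operatorname{Im}\frac{e^{\mathrm ikx}}{\chi(k)}\,dk .$$
The part of the integral for $\psi_1$ beyond $K$ is $O(e^{-\ell^2/2})$, and $|\psi_1-\psi|\le\varsigma$. Hence $|\Psi-\psi|=O(\varsigma)$.

Multiplication by $\chi$ corresponds to the operator $\mathcal AF(x)=\mathbb EF(x+G)$. Expanding $1/\chi$ in powers of $1-\chi$ gives
$$\Psi=\sum_{r<\ell}(I-\mathcal A)^r\psi_1+O\big(\varsigma^\ell+2^\ell e^{-\ell^2/2}\big).$$
For $|x|\le1/4$, this sum only involves values of $\psi_1$ on $[-\frac12,\frac12]$, where $\psi_1(x)=x+O(e^{-\ell^2})$. The operator $I-\mathcal A$ maps $x$ to $-\bar g$ and annihilates constants. This proves the second property of $\Psi$.

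The sum in (5) has mean $\varphi\chi+O(n^{-1/2})$. By Hoeffding's inequality, for each $k$ it is very likely within $O(\ell^2/\sqrt n)$ of $\varphi\chi$. By Fubini's theorem and Markov's inequality, very likely this holds for all $k\in[0,K]$ outside a set of measure $1/n$. Conditionally on such a first batch, the $U_i$ are independent and bounded by $O(\ell^{14})$, and
$$\mathbb EU_i=\int_0^K\hat\psi(k)\operatorname{Im}\frac{e^{\mathrm ikg_i}\varphi(k)}{\hat\varphi(k)}\,dk=\Psi(g_i)+O(\ell^2/\sqrt n).$$
The bias has Euclidean norm $O(\ell^2)$, and Hoeffding's inequality bounds the fluctuation. ∎

## D. The estimator

A **run** has rounds $t=0,\dots,\ell-1$, with scales $\omega_t=2^{t-\ell}/(\sigma\ell^{14})$. It uses $2\ell$ independent batches and maintains two kinds of objects.

The *design objects* depend only on $X$, the parameters and the batches drawn so far. They are a set $R$ of rows, a matrix $\Gamma_0\succeq0$, and a family $\mathcal V$. Each $v\in\mathcal V$ carries a profile $x_v\in\mathbb R^R$, a set $A_v\subseteq R$, and a matrix $D_v$ with rows indexed by $R$.

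The *data objects* also depend on $Y$. They are the fit $\hat f$, a set $A\subseteq R$ of marked rows, and a matrix $\Gamma\succeq0$.

When a row is removed from $R$, its fitted value is frozen. All other objects are restricted to the remaining rows, and zero columns of $D_v$ are dropped.

Initially $R=[n]$ and $\Gamma_0=\Lambda\mathbf 1\mathbf 1^\top$, while $\hat f$, $\Gamma$, $A$, $A_v$ and $D_v$ are zero or empty. Let $b_0=\sigma/(np)$. The family consists of the pairs $v=(j,b)$, where $b=\pm b_0(1+h)^k$ with $k\ge0$ and $|b|\le B$. Such a pair has label $j$ and profile $x_v=\omega_0bX_j$. There are at most $p\ell^{56}$ pairs, and $\|x_v\|\le1$.

We use the abbreviations
$$u_v=\psi(x_v),\qquad Q_0=(I+\Gamma_0)^{-1},\qquad Q_v=(I+\Gamma_0+D_vD_v^\top)^{-1},\qquad Q=(I+\Gamma_0+\Gamma)^{-1},$$
$$Z_v=Q_0^{1/2}D_v(I+D_v^\top Q_0D_v)^{-1/2},\qquad W_v=Q_0^{1/2}Z_v,\qquad\bar u_v=Q_0^{1/2}u_v/T .$$
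Then $\|Z_v\|\le1$, and $Q_v=Q_0-W_vW_v^\top$ by Woodbury's identity.

Round $t$ has six steps. After Step 2, the quantities just defined keep their values until the round ends. Copies of an element inherit its data.

**Step 1 (calibration).** Remove every row with $\int\min(x_{v,i}^2,1)>\lambda$. Put $\tilde Y=\omega_t(Y-\hat f)$. Draw a batch $I_1$, compute (5) with $R'=R\setminus A$, and remove $I_1$ from $R$.

**Step 2 (common directions).** Repeat the following two operations until neither applies.

- If $1-(Q_0)_{ii}>h_0^2$, remove row $i$.
- If $\int(Z_vZ_v^\top+\bar u_v\bar u_v^\top)$ has an eigenvalue above $\lambda$, with unit eigenvector $y$, add $Q_0^{-1/2}yy^\top Q_0^{-1/2}$ to $\Gamma_0$.

**Step 3 (measurement).** Draw a batch $I_2$. Compute $U$ by (6) on $R''=R\setminus A$, and set $U=0$ on $A$.

**Step 4 (pursuit).** Apply Lemma B.1 to the vectors $Q_vu_v/T$. From now on, $r_v$ denotes $T$ times the final vector given by that lemma. Run the program on $QU/T$, and let $U^*$ be $T$ times its output. Update
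$$\hat f\leftarrow\hat f+(U-U^*)/\omega_t,\qquad x_v\leftarrow2(x_v-u_v+r_v).$$

**Step 5 (leverage).** Put $\xi_v(i)=\|W_v^\top e_i\|$. Call row $i$ *relevant* to $v$ if $i\notin A_v$ and $\xi_v(i)\ge h/2$. Process the rows in order, as follows.

- By the pigeonhole principle, choose $h_i\in[h,2h]$ such that $|\xi_v(i)-h_i|<3\eta$ for at most a fraction $12\eta/h$ of the elements to which $i$ is relevant.
- Split each of these elements into two copies, one of which adds $i$ to $A_v$.
- Add $i$ to $A_v$ also when it is relevant to $v$ and $\xi_v(i)\ge h_i+3\eta$.
- If $i\notin A$ and $\xi(i):=((Q_0-Q)_{ii})^{1/2}\ge h_i$, add $i$ to $A$.

**Step 6 (bookkeeping).** Append to $D_v$ the test vectors of $J_v$ and the vectors $e_i$ of the new rows of $A_v$. Add to $\Gamma$ the matrices $dd^\top$ of the tests that fired and the matrices $e_ie_i^\top$ of the new rows of $A$. Add $\Pi_V$ to $\Gamma_0$. Then multiply $\Gamma_0$ and $\Gamma$ by $\Lambda$, and each $D_v$ by $\sqrt\Lambda$. Finally, remove $I_2$ and every row with $\|\Pi_Ve_i\|>h_0$.

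At the end of the run, let $R_*$ be the set of rows that belong to no batch. Let $m_*$ be a median of $Y_i-\hat f_i$ over $R_*$. Add to every entry of $\hat f$ the number
$$m_*+\omega_*^{-1}\arg\sum_{i\in R_*}e^{\mathrm i\omega_*(Y_i-\hat f_i-m_*)}.\tag{7}$$
The estimator makes $3\ell$ independent runs. For row $i$ it reports the value from the first run in which $i\in R_*$, or $0$ if there is no such run.

## E. Proofs

### E.1. Size of the design objects

Write $N(x)=\|\min(|x|,1)\|$. This function is subadditive.

**Lemma E.1.** *The following bounds hold throughout a run, whatever the data.*

*(a) $N(x_v)\le T$, and hence $\|u_v\|\le T$.*

*(b) $|A_v|\le\ell^{115}$, and $D_v$ has at most $32\ell^5+|A_v|$ columns.*

*(c) $q|\mathcal V|\le m$.*

*(d) The rank of $\Gamma_0$ is at most $M\ell^{O(1)}$, and so is the number of rows removed other than as members of a batch.*

*In particular, the running time is polynomial in $n$, $p$ and $\ell$.*

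*Proof.* We argue by induction on the rounds.

(a) The function $x-\psi(x)$ vanishes on $[-1,1]$. So Step 4 raises $N(x_v)$ by at most $2\|r_v\|\le T/(2\ell)$. Initially $N(x_v)\le1$.

(b) Each round adds at most $32\ell^4$ test vectors to $D_v$. For $i\in A_v$ we have $D_vD_v^\top\succeq\Lambda e_ie_i^\top$. After Step 2, therefore,
$$\xi_v(i)^2=(Q_0)_{ii}-(Q_v)_{ii}\ge1-h_0^2-\Lambda^{-1}.\tag{8}$$
The sum $\sum_i\xi_v(i)^2$ is at most the number of columns of $D_v$. Thus $\sum_{i\notin A_v}\xi_v(i)^2\le33\ell^5$. At most $132\ell^5/h^2\le\ell^{114}$ rows are relevant to $v$ in each round.

(c) In Step 5, count the pairs consisting of an element and an unprocessed row relevant to it. Processing a row relevant to $k$ elements lowers this count by at least $k-12(\eta/h)\ell^{114}k\ge k/2$. So there are at most $24\ell^{-12}|\mathcal V|$ splits. Together with Lemma B.1, the family grows during the whole run by a factor of at most $(1+\ell^{-2})^{2\ell}\le2$.

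(d) Step 1 removes at most $MT^2$ rows outside the batch, and Step 6 removes at most $M/h_0^2$. For Step 2, consider
$$\phi_v=\log\det(I+D_v^\top Q_0D_v)+\|\bar u_v\|^2 .$$
The columns of $D_v$ have squared length at most $\Lambda^\ell$, so $0\le\phi_v\le\ell^{O(1)}$. Removing a row does not increase any form $x^\top Q_0x$, and so does not increase $\phi_v$.

An addition to $\Gamma_0$ replaces $Q_0$ by $Q_0^{1/2}(I-yy^\top/2)Q_0^{1/2}$. It multiplies the determinant in $\phi_v$ by $1-\|Z_v^\top y\|^2/2$, and it lowers $\|\bar u_v\|^2$ by $\langle y,\bar u_v\rangle^2/2$. Hence it lowers $\int\phi_v$ by at least $\lambda/2$. There are thus at most $M\ell^{O(1)}$ additions. Together with $\dim V\le M$, this bounds the rank.

Finally, consider $\log\det(I+\Gamma_0)\ge0$, which starts at $\log(1+\Lambda n)$. An addition in Step 2 raises it by $\log2$. Step 6 raises it by at most $\log(2\Lambda)$ times the new rank. Removing row $i$ changes it by $\log(Q_0)_{ii}\le0$, which in Step 2 is at most $-h_0^2$. So Step 2 removes at most $M\ell^{O(1)}$ rows in total. ∎

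Each row lies in $R_*$ with probability at least $1/2$. So very likely $|R_*|\ge n/3$.

### E.2. One round

For $j\in S$, write $\beta_{*,j}=\kappa_jb_j+\beta_j'$, where $b_j$ is a grid value, $\kappa_j\in[1,1+h]$ and $|\beta_j'|\le2b_0$. The vector $f'=X\beta'$ satisfies $\|\omega_tf'\|\le n^{-1/2}$.

For $\Sigma\succeq0$, define
$$|x|_\Sigma=\sup\{\langle x,y\rangle:\ y^\top\Sigma y\le1\}.$$
This quantity is subadditive. It does not increase when $\Sigma$ grows or when rows are removed. It also satisfies
$$\|(I+\Sigma)^{-1}x\|\le|x|_\Sigma,\qquad\big|x-(I+\Sigma)^{-1}x\big|_\Sigma\le\|x\|.\tag{9}$$

The **invariant** at time $t$ states that there are a selection, a scalar $c$ and a vector $w$, all determined by $S$ and the past, with the following properties.

- **(I1)** On $R$, we have $\omega_t(f-\hat f)=c\mathbf 1+g$, where $g:=\sum_{j\in S}\kappa_jx_j+w+\omega_tf'$.
- **(I2)** $A=\bigcup_jA_j$ and $\Gamma=\sum_jD_jD_j^\top$.
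- **(I3)** $|w_i|\le\delta_1$ on $R\setminus A$, and $\|w_{R\setminus A}\|^2\le M\ell^{O(1)}$.
- **(I4)** $\|w\|\le(2^t-1)n$ and $|w|_{\Gamma_0+\Gamma}\le e^{-\ell^2/3}$.

It holds at time $0$ with $v_j=(j,b_j)$, $c=0$ and $w=0$. It is preserved by Steps 1 and 2.

**Lemma E.2.** *Outside the complement of a likely event, the invariant at time $t$ implies the invariant at time $t+1$.*

*Proof.* Let $E_v$ be the matrix whose columns are the $e_i$ with $|x_{v,i}|>1/8$. It has at most $64T^2$ columns, and $\int E_vE_v^\top\preceq64\lambda I$ by Step 1. Put $C_v=[Z_v,\ \bar u_v,\ Q_0^{1/2}E_v]$. After Step 2 we have $\int C_vC_v^\top\preceq65\lambda I$. In this proof, $x_j$ denotes the profile before Step 4.

*Events that concern $S$.* The design objects are independent of $S$. Hence the following are likely, simultaneously for all selections.

- **(E1)** In each row left by the first removal in Step 1, the numbers $\min(|x_{j,i}|,1)$, with the largest omitted, sum to at most $\eta$. The same holds for the numbers $\xi_j(i)$ in each row left by Step 2.
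- **(E2)** $\sum_{j'\ne j}\|C_j^\top C_{j'}\|\le\eta$ for all $j\in S$.
- **(E3)** Let $y$ be a test vector, a vector $\Pi_Ve_i$ or $e_i$, or the image of one of these under $Q_0$ or $I-Q_0$. Then
$$\sum_j\big(\|W_j^\top y\|+\|E_j^\top y\|+|\langle y,Q_ju_j\rangle|/T\big)=O(\ell^2)\|y\|.$$
Also $\sum_j|r_{j,i}|\le\ell^2T$ for every $i$.
- **(E4)** The conclusion of Lemma B.1(ii) holds.

Here (E1) and (E2) follow from Lemma A.2. For (E3) we use Lemma A.1, together with the bound $|\langle y,Q_vu_v\rangle|/T\le|\langle Q_0^{1/2}y,\bar u_v\rangle|+\|W_v^\top y\|$.

*The measurement.* Condition on $S$ and on the past. No response in $R$ has been read, so the errors on $R$ are still i.i.d. We have $\tilde Y=c\mathbf 1+g+\omega_t\zeta$.

By (E1) and (I3), a row outside $A$ has $|g_i|\le4\delta_1$ unless some $|x_{j,i}|$ exceeds $\delta_1$. There are at most $sT^2/\delta_1^2\le\sqrt n$ exceptions. Also $|R\setminus A|\ge n/4$, by Lemma E.1 and $|R_*|\ge n/3$. So Lemma C.1 applies.

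Take a row $i\notin A$. If all $|x_{j,i}|\le1/8$, then $|g_i|\le1/4$ and $u_{j,i}=x_{j,i}$, so that
$$\Psi(g_i)=\sum_j\kappa_ju_{j,i}+w_i-\bar g+\omega_tf_i'+O(1/n).$$
Otherwise exactly one $j$ has $|x_{j,i}|>1/8$. Since $\psi$ is Lipschitz and $|\psi(\kappa_jx)-\psi(x)|\le2h$, both $\Psi(g_i)$ and $\sum_{j'}\kappa_{j'}u_{j',i}+w_i-\bar g$ equal $u_{j,i}+O(\varsigma)$. We conclude that
$$U=\sum_j(\kappa_ju_j+c_j)+\nu+w_0,\qquad w_0:=w-\bar g\mathbf 1+o,\tag{10}$$
where the new terms have the following properties.

- The vector $c_j$ lies in the range of $E_j$, and $\|c_j\|=O(\varsigma T)=O(\ell^{13})$.
- The vector $o$ is the restriction of $\bar g\mathbf 1-w-\sum_j\kappa_ju_j$ to $A$. Thus $\|o\|\le\|w\|+2sT+\sqrt n$.
- Very likely, $|\langle y,\nu\rangle|=O(\ell^{15})\|y\|$ for all $y$ of the form $Qd$ with $d$ a test vector, $Q\Pi_Ve_i$, or $(I-Q)e_i$.

The last point uses the fact that these vectors do not depend on $I_2$ or on the fresh errors. Since $\Gamma_0\succeq\Lambda\mathbf 1\mathbf 1^\top$ and $\Gamma\succeq\Lambda\sum_{i\in A}e_ie_i^\top$, (I4) and (9) give $\|Qw_0\|\le2e^{-\ell^2/3}$.

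*Splitting the operator $Q$.* Let $W=[W_j]_{j\in S}$. Let $\mathcal H$ be the block matrix with zero diagonal blocks and off-diagonal blocks $Z_j^\top Z_{j'}$. By (I2) and Woodbury's identity,
$$Q=Q_0-W(I+\mathcal H)^{-1}W^\top.\tag{11}$$
By (E2), the block norms in each row of $\mathcal H$ sum to at most $\eta$.

Put $y_j=\kappa_ju_j+c_j$. Then $Q_0^{1/2}y_j$ is $C_j$ applied to a vector of length at most $2T$. By (E2), the $j$-th block of $W^\top\sum_{j'}y_{j'}$ is therefore within $2\eta T$ of $W_j^\top y_j$. Expanding $(I+\mathcal H)^{-1}$ in a geometric series gives
$$Q\sum_jy_j=\sum_jQ_jy_j-\sum_jW_j\pi_j,\qquad\max_j\|\pi_j\|\le8\eta T.$$
Consequently $QU=\sum_jQ_ju_j+z$, where
$$z=\sum_j(\kappa_j-1)Q_ju_j+\sum_jQ_jc_j-\sum_jW_j\pi_j+Q\nu+Qw_0 .\tag{12}$$
We have $|\langle y,Q_jc_j\rangle|\le(\|E_j^\top Q_0y\|+\|W_j^\top y\|)\|c_j\|$. So (E3) yields
$$|\langle y,z\rangle|=O(\ell^{15})\|y\|\quad\text{when }y\text{ is a test vector or }y=\Pi_Ve_i .\tag{13}$$
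For a test vector this is less than $\delta T/2=\ell^{16}/2$. By (E4), we can pass to descendants of the selected elements in such a way that
$$U^*=\sum_jr_j+(I-\Pi_V)z,$$
and the tests that fire are exactly those in the disjoint sets $J_j$.

*The marked rows, and (I2).* By (11), (E1) and $\|\mathcal H\|\le\eta$,
$$\big|\xi(i)-\max_j\xi_j(i)\big|<3\eta .$$
Consider a row $i\notin A$ in Step 5. It is relevant to at most one selected element, namely the one attaining the maximum. By the last display, that element has a copy that adds $i$ to $A_j$ exactly when the estimator adds $i$ to $A$. If the row is relevant to no selected element, the estimator does not mark it. A row already in $A$ is relevant to no selected element, by (8) and (E1). Passing to the appropriate copies, we obtain (I2) after Step 6.

A row that is still in $R\setminus A$ at the end of the round satisfies
$$\sum_j\xi_j(i)\le3h,\quad\|(I-Q)e_i\|\le3h,\quad\|(I-Q_0)e_i\|\le h_0,\quad\|\Pi_Ve_i\|\le h_0 .\tag{14}$$
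Here we used $\|(I-Q)e_i\|^2\le(I-Q)_{ii}$, and the same inequality for $Q_0$.

*The new remainder, and (I1).* By the updates in Step 4, (I1) holds at time $t+1$ with the scalar $2(c+\bar g)$ and the vector $w^+$ given by
$$\tfrac12w^+=w-\bar g\mathbf 1-(U-U^*)+\sum_j\kappa_j(u_j-r_j).\tag{15}$$
Substituting (10), (12) and the formula for $U^*$, we also get
$$\begin{aligned}\tfrac12w^+={}&\sum_j(\kappa_j-1)(Q_ju_j-r_j)-\sum_j(I-Q_j)c_j-\sum_jW_j\pi_j\\&-(I-Q)\nu-\Pi_Vz+Qw_0-o .\end{aligned}\tag{16}$$

*Proof of (I3).* Evaluate (16) at a row that satisfies (14). There $o_i=0$, and the term $Qw_0$ is negligible. By (E3), the first sum is $O(h\ell^2T)=O(\ell^{-27})$.

Write $I-Q_j=(I-Q_0)+W_jW_j^\top$. By (E3) and (14), the second and third sums are $O(\ell^{15}h_0+\ell^{13}h)$. The bound on $\nu$ and (13) show that the next two terms are $O(\ell^{15}h)$. Hence $|w_i^+|\le\delta_1$.

For the Euclidean norm, the three sums in (16) have length $O(sT)$. Summing the squares of the entrywise bounds for the next two terms gives
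$$\|w^++2o\|^2=O\big(s^2T^2+\ell^{30}(\operatorname{tr}(I-Q)+\dim V)\big)\le M\ell^{O(1)},$$
because $\operatorname{tr}(I-Q)\le\operatorname{rank}(\Gamma_0+\Gamma)$. Since $o$ is supported on $A$, this proves (I3). It also gives $\|w^+\|\le2\|w\|+n$.

*Proof of (I4).* Let $\Sigma=\Gamma_0+\Gamma+\Pi_V+\sum dd^\top$, where the sum runs over the tests that fired and $\Gamma_0,\Gamma$ are taken before Step 6. The vector $U-U^*$ is the sum of $(I-Q)U$, of the terms $\pm T\tau d$ of the fired tests, and of a vector in $V$. In the same way, $u_j-r_j$ is the sum of $(I-Q_j)u_j$, of the terms of $J_j$, and of a vector in $V$.

All these pieces have length $e^{O(\ell)}$, and there are $e^{O(\ell)}$ of them. By (9) and (15), $|w^+|_\Sigma\le e^{O(\ell)}$. Before the removals in Step 6, the new matrix $\Gamma_0+\Gamma$ dominates $\Lambda\Sigma$. Therefore
$$|w^+|_{\Gamma_0+\Gamma}\le e^{O(\ell)-\ell^2/2}\le e^{-\ell^2/3}.\qquad∎$$

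### E.3. Proof of Theorem 2.2

We apply Lemma E.2 to the $3\ell^2$ rounds of all runs. With probability at least $1-\gamma/2$, the invariant holds at the end of every run.

Fix a run, and consider its fit before the correction (7). Put $c_*=c/\omega_\ell$ and $z_i=f_i-\hat f_i-c_*$. On $R\setminus A$ we have $z=g/\omega_\ell$, and
$$N(g_{R\setminus A})\le2sT+\|w_{R\setminus A}\|+1 .$$
By Lemma E.1 and (I2), at most $M\ell^{O(1)}$ rows of $R_*$ lie outside $R\setminus A$. Since $\omega_\ell=1/(\sigma\ell^{14})$, it follows that
$$\frac1n\sum_{i\in R_*}\min(z_i^2,\sigma^2)\le\sigma^2\Delta^2,\qquad\Delta^2:=\frac{M\ell^{O(1)}}n .\tag{17}$$
We may take $\Delta\ge\ell/\sqrt n$, and $\Delta\le1/\ell$ by the choice of $C_1$.

It remains to remove $c_*$. We have $Y_i-\hat f_i=c_*+z_i+\zeta_i$, and $R_*$ is independent of $\zeta$. By Hoeffding's inequality and (17), very likely more than half of the rows of $R_*$ have both $|\zeta_i|\le\sigma$ and $|z_i|\le\sigma$. Hence $|m_*-c_*|\le2\sigma$.

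The same two facts, together with $|e^{\mathrm i\omega_*z}-1|\le2\min(|z|/\sigma,1)$, show that very likely
$$\frac1{|R_*|}\sum_{i\in R_*}e^{\mathrm i\omega_*(Y_i-\hat f_i-m_*)}=e^{\mathrm i\omega_*(c_*-m_*)}\,\mathbb Ee^{\mathrm i\omega_*\zeta_1}+O(\Delta).$$
By (2), the main term has modulus at least $\alpha/2$. Its argument is $\omega_*(c_*-m_*+\mu)$, which is at most $\frac12+\frac\pi2$ in absolute value. So the number (7) equals $c_*+\mu+O(\sigma\Delta)$. After the correction,
$$\frac1n\sum_{i\in R_*}\min\big((\hat f_i-f_i-\mu)^2,\sigma^2\big)=O(\sigma^2\Delta^2).$$

With probability at least $1-n2^{-3\ell}$, every row belongs to $R_*$ in some run. Adding the last bound over the $3\ell$ runs and using $M=4s^2\ell^{112+C_0}/\gamma$ proves the theorem. The total failure probability is at most $\gamma$. ∎

### E.4. Proofs of Theorem 2.1 and Corollary 2.3

By Theorem 2.2, at most $s^2\ell^C/\gamma$ rows have $|\hat f_i-f_i-\mu|\ge\sigma$. Since $\sigma+|\mu|\le8\sigma/\alpha$, Theorem 2.1 follows.

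In the setting of the corollary, $|\operatorname{Im}\mathbb Ee^{\mathrm i\omega_*\zeta_1}|\le\epsilon$. So (2) gives $|\mu|\le8\epsilon\sigma/\alpha^2$, and $\mu=0$ if $P_1$ is symmetric. The first claim now follows from
$$\mathcal R_\sigma(\hat f-f)\le2\mathcal R_\sigma(\hat f-f-\mu\mathbf 1)+2\mu^2 .$$
If $|\zeta_i|\le\sigma'$, the interval $[Y_i-\sigma',Y_i+\sigma']$ contains $f_i$. Hence $|\tilde f_i-f_i|\le\min(|\hat f_i-f_i|,2\sigma')$, which gives the second claim. ∎
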